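# Forgetting and its failure in latent Gaussian factor models for count time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when forecasts in a latent Gaussian factor model for multivariate counts can disregard the distant past. The factors form a general stationary Gaussian series, which need not be Markov. If the mutual information between their past and future is finite, the past is forgotten uniformly over the dimension, the loadings and the transformations producing the counts. Polynomial rates are identified up to logarithms. If the information is infinite, no window of recent data is uniformly adequate, even for Bernoulli series. Just beyond this boundary there is a phase transition. We construct a scalar Gaussian series with positive spectral density and summable autocovariances, and a Poisson series driven by it, whose filter never forgets. For positive spectral densities, it follows that $\sum_h|h|^\alpha\|\Sigma_Y(h)\|<\infty$ guarantees forgetting if and only if $\alpha\ge1/2$. Monotone transformations exclude the transition. A dimension-free error bound for particle forecasts is also given.

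*MSC2020:* Primary 62M20, 60G15; secondary 60G35, 62M10.

## 1 Introduction

This work studies how long forecasts of multivariate, possibly high-dimensional count time series remember old data. The counts are transformations of a latent Gaussian series. Jia et al. (2023) developed this construction for a single series, and Düker et al. (2024) studied it in high dimension. Kim, Düker, Fisher and Pipiras (2023) let the $d$-dimensional latent series be driven by a few factors following a vector autoregression (VAR).

Memory enters Kim et al. (2023) in two places. For estimation, they bound a spectral gap of the latent process uniformly in $d$. For forecasting, they run a particle filter on the last five observations only, on the grounds that the Kalman covariance recursions converge quickly. The second step concerns the memory of the factors *conditional on the counts*, which neither the spectral gap nor those recursions measure. We ask which property of the factors makes this conditional memory short, however many series are observed and however they are discretized.

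For one fixed observation mechanism, this is the problem of filter stability, which goes back to Kunita (1971). Stability holds for ergodic Markov signals with nondegenerate observations (van Handel, 2009; see Mehta, 2026, for a recent approach). Tong and van Handel (2014) extended this to absolutely regular, possibly non-Markov signals, which is the closest positive result to ours. It gives no rate and no uniformity in the observation mechanism. Rates for Markov signals were obtained by Kleptsyna and Veretennikov (2008) and Douc et al. (2009) under conditions on the likelihood. Sharan et al. (2018) used past–future information to bound the average one-step loss from a short window, without addressing the hidden state.

In the negative direction, van Handel (2012) built an unstable filter from a random walk in random scenery. Rebeschini and van Handel (2015) found a phase transition with infinitely many signal and observation coordinates. We know of no earlier example with a scalar, strongly mixing Gaussian signal and nondegenerate observations.

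Our contributions are the following.

- A necessary and sufficient condition for dimension-free forgetting, with upper and lower bounds on the rate (Theorem 3.1).
- A short-memory scalar Gaussian series that acquires long-range order when conditioned on a Poisson series (Theorem 3.2), and the resulting exact summability threshold (Corollary 3.1).
- A proof that monotone transformations prevent this transition, for every data record (Proposition 3.1).
- An error bound for particle forecasts that involves neither the dimension nor the sample size (Proposition 4.1).

Section 2 introduces the model and the measures of memory. Section 3 states the main results, Section 4 treats particle forecasts, and Section 5 concludes. All proofs are in Appendix A.

## 2 Latent Gaussian factor model and its memory

### 2.1 Model formulation

Let $\{Y_t\}_{t\in\mathbb Z}$ be a zero mean, stationary Gaussian $r$-vector series with autocovariances $\Sigma_Y(h)$. Write $Y_{a:b}=(Y_a,\dots,Y_b)$. We assume throughout that every $Y_{a:b}$ has a nonsingular covariance matrix. The observations are
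$$
X_t=G_t(Z_t),\qquad Z_t=\Lambda Y_t+\varepsilon_t. \tag{2.1}
$$
Here $\Lambda$ is $d\times r$, the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma_\varepsilon)$ and independent of $\{Y_t\}$, and each $G_t$ is a measurable map into a countable set. We call $(d,\Lambda,\Sigma_\varepsilon,\{G_t\})$ a *scheme*. The matrix $\Sigma_\varepsilon$ may be singular. Dependence of $G_t$ on $t$ allows for covariates, and a constant $G_t$ represents a missing observation.

Kim et al. (2023) take $\{Y_t\}$ to be a stable VAR($p$) series, give each $Z_{i,t}$ unit variance, and set
$$
X_{i,t}=F_i^{-1}(\Phi(Z_{i,t})), \tag{2.2}
$$
where $F_i$ is a count distribution function and $\Phi$ is the standard normal one. By a *Bernoulli scheme* we mean (2.2) with Bernoulli $F_i$ and diagonal, positive definite $\Sigma_\varepsilon$.

### 2.2 Memory of the factors

Let $I(\cdot\,;\cdot\mid\cdot)$ denote conditional mutual information, and put $I_h=I(Y_0;Y_h\mid Y_{1:h-1})<\infty$. When $r=1$, $I_h=-\frac12\log(1-\phi_h^2)$, where $\phi_h$ is the partial autocorrelation. By the chain rule, as $a\to-\infty$ and $b\to\infty$,
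$$
I(Y_{a:0};Y_{m+1:b}\mid Y_{1:m})=\sum_{s=a}^0\sum_{t=m+1}^bI_{t-s}\ \uparrow\ \iota(m):=\sum_{h>m}(h-m)I_h. \tag{2.3}
$$
Thus $\iota(0)$ is the information between past and future. Either $\iota(0)<\infty$ and $\iota(m)\downarrow0$, or $\iota(m)=\infty$ for all $m$. For a VAR($p$) series, $\iota(p)=0$.

### 2.3 Memory of the forecasts

Let $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$. For random elements $A,B,C$, define
$$
\beta(A;B\mid C)=\mathbb E\,\big\|\mathbb P(B\in\cdot\mid A,C)-\mathbb P(B\in\cdot\mid C)\big\|_{\rm TV}.
$$
This is the total variation distance between the law of $(A,B,C)$ and the law obtained by making $A$ and $B$ conditionally independent given $C$. It cannot increase when $A$ and $B$ are passed through independent random maps.

The error made by forecasting from the last $m$ observations only is $\beta(X_{a:0};X_{m+1:b}\mid X_{1:m})$. Define
$$
\Delta(m)=\sup_{\text{Bernoulli schemes}}\ \sup_{a\le0,\ b>m}\beta(X_{a:0};X_{m+1:b}\mid X_{1:m}),
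$$
$$
\beta^*(m)=\sup_{\text{all schemes}}\ \sup_{a\le0,\ b>m}\beta(Y_{a:0};Y_{m+1:b}\mid X_{a:b}).
$$
Both suprema include all dimensions $d$. The coefficient $\beta^*$ measures forgetting by the filter and the smoother. Making $G_t$ constant outside $\{1,\dots,m\}$ shows that, for every scheme,
$$
\beta(X_{a:0};X_{m+1:b}\mid X_{1:m})\le\beta(Y_{a:0};Y_{m+1:b}\mid X_{1:m})\le\beta^*(m). \tag{2.4}
$$

## 3 Theoretical properties

### 3.1 Assumptions

Theorem 3.1 needs nothing beyond Section 2.1. Two further assumptions appear in the other statements.

**Assumption F.** $\sum_h\|\Sigma_Y(h)\|<\infty$, and the spectral density $f(\lambda)=\sum_h\Sigma_Y(h)e^{-ih\lambda}$ has all its eigenvalues in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

**Assumption M.** $\Sigma_\varepsilon$ is positive definite, and the sets $\{z:G_t(z)=x\}$ are convex.

The convexity in Assumption M holds for the monotone transformations (2.2).

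### 3.2 Main results

**Theorem 3.1.**

(i) *If $\iota(0)<\infty$, there is $c>0$, depending only on $\iota(0)$, such that for all integers $1\le k\le m/2$,*
$$
\beta^*(m)\le3e^{-ck}+4\sqrt{k\,\iota(\lfloor m/(2k)\rfloor)}. \tag{3.1}
$$

(ii) *For every factor series and every $m\ge1$,*
$$
\beta^*(m)\ge\Delta(m)\ge\max\Big\{1-e^{-\iota(m)/4},\ \tfrac1{100}\sqrt{1-e^{-2\iota(m)}}\Big\}. \tag{3.2}
$$

*Hence $\beta^*(m)\to0$ and $\Delta(m)\to0$ when $\iota(0)<\infty$, and otherwise both equal $1$ for all $m$.*

For any stable VAR($p$) series and $m\ge2p$, (3.1) gives $\beta^*(m)\le3e^{-c\lfloor m/(2p)\rfloor}$. If $\iota(m)\asymp m^{-2\gamma}$ with $\gamma>0$, taking $k$ to be a large multiple of $\log m$ gives
$$
m^{-\gamma}\lesssim\Delta(m)\le\beta^*(m)\lesssim m^{-\gamma}(\log m)^{\gamma+1/2}.
$$

The lower bound (3.2) uses large dimensions and long horizons. The next theorem shows a much stronger failure, with one observed series and a one-step forecast.

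**Theorem 3.2.** *For every $\delta>0$, there are a scalar factor series satisfying Assumption F and*
$$
\sum_{|h|\ge m}|\Sigma_Y(h)|=O\Big(\sqrt{\tfrac{\log\log m}{m}}\Big), \tag{3.3}
$$
*a scalar, unit variance series $Z_t=\Lambda Y_t+\varepsilon_t$ with $\Sigma_\varepsilon>0$, and a Poisson distribution function $F$, such that the Poisson series*
$$
X_t=F^{-1}\big(2\Phi(|Z_t|)-1\big) \tag{3.4}
$$
*has the following property. For infinitely many $t\ge1$, there is a function $\psi_t$ with*
$$
\mathbb P\big(\psi_t(X_{0:t-1})=\operatorname{sgn}(Y_0Y_t)\big)\ge1-\delta. \tag{3.5}
$$

The map $(Y,\varepsilon)\mapsto(-Y,-\varepsilon)$ preserves the joint law and leaves the counts unchanged. Given the counts alone, $\operatorname{sgn}Y_t$ is therefore a fair coin. By (3.5), the single additional bit $\operatorname{sgn}Y_0$ almost determines it, at arbitrarily large lags. For these $t$,
$$
\beta(Y_0;Y_t\mid X_{0:t})\ge\tfrac12-\delta. \tag{3.6}
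$$

**Corollary 3.1.** *Let $\alpha\ge0$. The convergence $\beta(Y_0;Y_t\mid X_{0:t})\to0$ holds for every scheme and every factor series satisfying Assumption F and $\sum_h|h|^\alpha\|\Sigma_Y(h)\|<\infty$ if and only if $\alpha\ge1/2$. In that case, it is uniform over schemes.*

**Proposition 3.1.** *Suppose Assumptions F and M hold, and put $\omega_m=\sum_h\min(1,|h|/m)\|\Sigma_Y(h)\|$. For all $a\le0<m<b$, every record $x$ of positive probability and every $1$-Lipschitz function $\varphi$,*
$$
\operatorname{Var}\Big(\mathbb E\big[\varphi(Y_{m+1:b})\mid Y_{a:0},X_{a:b}\big]\ \Big|\ X_{a:b}=x\Big)\le4\lambda_+^5\lambda_-^{-6}\,\omega_m^2 .
$$

Since $\omega_m\to0$, the factor series of Theorem 3.2 is forgotten in this sense under (2.2), while it is remembered forever under (3.4). Both transformations give the same Poisson marginal. For Markov signals, Whiteley (2021) used log-concavity to obtain dimension-free stability in a similar spirit.

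### 3.3 Discussion of the results

**Remark 3.1.** Unconditional mixing does not decide the question. The series in Theorem 3.2 has a continuous, positive spectral density. Its maximal correlations, the non-Markov counterpart of a spectral gap, therefore tend to zero (Kolmogorov and Rozanov, 1960). So absolute regularity cannot be weakened to strong mixing or $\rho$-mixing in the theorem of Tong and van Handel (2014).

That theorem also cannot be made uniform in $d$. The first difference of Gaussian white noise is $1$-dependent, but it has $\phi_h=-1/(h+1)$ and hence $\iota(0)=\infty$.

**Remark 3.2.** Take $\delta<1/2$ and shift time $t$ to $0$ in (3.5). Reverse martingale convergence gives
$$
\bigcap_m\sigma\big(X_s,\,s\le0;\ Y_s,\,s\le-m\big)\ne\sigma(X_s,\,s\le0)\quad\text{modulo null sets.}
$$
The exchange of intersection and supremum used by Kunita (1971) thus fails for a scalar short-memory Gaussian signal, although $\mathbb P(X_t=x\mid Y_t=y)>0$ for all $x$ and $y$.

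**Remark 3.3.** For a fixed time-invariant scheme and a fixed horizon, window forecasts of the counts themselves always converge, by the martingale convergence theorem. Theorem 3.2 affects forecasts of the factors and of series with gaps. An example is the binary series $\mathbf 1_{\{Y_t>0\}}$, recorded at time $0$ and missing afterwards.

## 4 Forecasting

We now include the Monte Carlo error, with the model parameters held fixed. Label the retained observations $x_1,\dots,x_m$. A particle is a path $z_{1:t}$ of the latent series. Start from $N$ empty paths, and for $t=1,\dots,m$ do the following.

1. **Weighting step.** Give particle $j$ the weight $w_t^{(j)}=\mathbb P(X_t=x_t\mid Z_{1:t-1}=z^{(j)})$.
2. **Resampling step.** Draw $N$ particles independently, with probabilities proportional to the weights.
3. **Sampling step.** Extend each selected path $z$ independently, using the law of $Z_t$ given $Z_{1:t-1}=z$ and $X_t=x_t$.

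The weights are positive, because the law of $Z_t$ given $Z_{1:t-1}$ is equivalent to its marginal law. The forecast of $X_{m+1:b}$ is
$$
\widehat P=\frac1N\sum_{j=1}^N\mathbb P(X_{m+1:b}\in\cdot\mid Z_{1:m}=z^{(j)}).
$$
This is the fully adapted filter of Pitt and Shephard (1999). For VAR factors it uses the same Kalman recursions, weights and truncated normal draws as Kim et al. (2023). It differs in resampling at every step, before the paths are extended.

**Proposition 4.1.** *For every scheme and all $a\le0<m<b$,*
$$
\mathbb E\,\big\|\widehat P-\mathbb P(X_{m+1:b}\in\cdot\mid X_{a:m})\big\|_{\rm TV}\le\beta^*(m)+\frac{m\,e^{\iota(0)}}{\sqrt N}.
$$

The expectation is over the data and the particles. For VAR factors, a window of order $\log N$ gives error $O(N^{-1/2}\log N)$ for the joint law of all $d$ series over any horizon. The constant depends only on the factor dynamics. For long-run particle bounds in Markov models, see Douc et al. (2014) and Del Moral and Gerber (2026).

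## 5 Conclusion

Finite past–future information of the factors is exactly what allows forecasting from a finite window, uniformly in the dimension and the horizon. Slightly beyond this condition, conditioning on counts can create infinite memory, unless the transformations are restricted.

Some questions remain open. We did not optimize constants, and the example in Theorem 3.2 requires very large parameters. We also do not know whether the transition occurs for fractionally integrated factors, which lie outside Assumption F.

## Appendix A: Proofs

### A.1 Preliminaries: Gaussian vectors

**Lemma A.1.** *Let $V,V'$ be jointly Gaussian vectors with joint law $P$ and $I=I(V;V')<\infty$. Let $Q$ be the product of the marginals, and $q=dP/dQ$. Then:*

(a) $\mathbb E_Qq^2=e^{2I}$.

(b) $Q(q\le\eta)\le e^{2I}/\log(1/\eta)$ *for* $0<\eta<1$.

(c) $\|P-Q\|_{\rm TV}\ge\max\{1-e^{-I/4},\ \frac1{100}\sqrt{1-e^{-2I}}\}$.

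*Moreover, the canonical correlations satisfy $\rho_i^2\le1-e^{-2I}$.*

*Proof.* In canonical coordinates, $P$ is a product of standard bivariate normal laws with correlations $\rho_i$, and $e^{-2I}=\prod_i(1-\rho_i^2)$. This gives the last claim. Mehler's formula gives $\mathbb E_Qq^2=\prod_i(1-\rho_i^2)^{-1}$, which is (a).

The Gaussian relative entropy formula gives $\mathbb E_Q\log(1/q)\le\sum_i\rho_i^2/(1-\rho_i^2)\le e^{2I}-1$. Since $\mathbb E_Q\log^+q\le1$, we have $\mathbb E_Q\log^+(1/q)\le e^{2I}$, and (b) follows from Markov's inequality.

The Hellinger affinity of $P$ and $Q$ is at least $1-\|P-Q\|_{\rm TV}$. It equals
$$
\prod_i(1-\rho_i^2)^{1/4}(1-\rho_i^2/4)^{-1/2}\le\prod_i(1-\rho_i^2)^{1/8}=e^{-I/4}.
$$
This gives the first bound in (c). For the second, Theorem 1.1 of Devroye et al. (2018) states that
$$
\|\mathcal N(0,\Sigma_1)-\mathcal N(0,\Sigma_2)\|_{\rm TV}\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big\},
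$$
where $1+\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Here the nonzero $\lambda_i$ are $\pm\rho_i$, and $\sum_i\rho_i^2\ge1-e^{-2I}$. ∎

We also use the hypercontractivity theorem of Nelson (1973). If $W,W'$ are jointly Gaussian with all canonical correlations at most $\rho\in(0,1)$, then
$$
\|\mathbb E[h(W')\mid W]\|_{1+\rho^{-2}}\le\|h(W')\|_2. \tag{A.1}
$$

The next lemma is the second-order form of an inequality of Chen et al. (2015).

**Lemma A.2.** *Let a Gaussian vector have covariance eigenvalues in $[1/2,3/2]$. If the $h_i$ are square integrable functions of disjoint groups of its coordinates, then $\operatorname{Var}\sum_ih_i\le3\sum_i\operatorname{Var}h_i$.*

*Proof.* Standardize each group. The resulting covariance matrix $[R_{ij}]$ has identity diagonal blocks and is at most $3\,\mathrm{Id}$. The Hermite expansion gives
$$
\operatorname{Cov}(h_i,h_j)=\sum_{k\ge1}\langle h_{i,k},R_{ij}^{\otimes k}h_{j,k}\rangle
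$$
for suitably normalized coefficient tensors $h_{i,k}$. The matrix
$$
3\,\mathrm{Id}-[R_{ij}^{\otimes k}]=[(3\delta_{ij}\mathrm{Id}-R_{ij})\otimes R_{ij}^{\otimes(k-1)}]
$$
is a principal submatrix of a Kronecker product of nonnegative definite matrices, so it is nonnegative definite. Sum over $k$. ∎

### A.2 Proof of Theorem 3.1

#### A.2.1 The upper bound

We approximate blocks of the series by a Markov chain and couple two conditionally independent copies of it. Couplings of two copies appear in Kleptsyna and Veretennikov (2008) and Douc et al. (2009). The splitting and the two-step minorization are adapted from Markov chain theory (Nummelin, 1984).

Fix a scheme, $a\le0$ and $b>m$. Put $V_0=Y_{a:0}$ and $V_{2k}=Y_{m+1:b}$. Cut $Y_{1:m}$ into consecutive blocks $V_1,\dots,V_{2k-1}$, each of length at least $\ell=\lfloor m/(2k)\rfloor$. Let $O_i$ be the counts at the times of $V_i$, and let $O=X_{a:b}$. Write $\iota_0=\iota(0)$, so that $I(V_{i-1};V_i)\le\iota_0$.

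*Step 1: Markov approximation.* Let $\widetilde{\mathbb P}$ be the law under which $V_0,\dots,V_{2k}$ is the Gaussian Markov chain with the same laws of consecutive pairs, observed through the same scheme. By (2.3),
$$
\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})=\sum_{i=1}^{2k-1}I(V_{0:i-1};V_{i+1}\mid V_i)\le2k\,\iota(\ell).
$$
Pinsker's inequality bounds the total variation distance by $\tau=\sqrt{k\iota(\ell)}$.

If two laws of $(A,B,C)$ are within $\tau$, then so are their $(A,C)$ marginals, and their conditional laws of $B$ given $C$ are within $2\tau$ on average. Their conditionally independent versions are thus within $3\tau$, and the two values of $\beta(A;B\mid C)$ differ by at most $4\tau$.

It remains to prove that $\beta(V_0;V_{2k}\mid O)\le3e^{-ck}$ under $\widetilde{\mathbb P}$. We work under this law in Steps 2–4.

*Step 2: minorization.* Fix $j\in\{1,\dots,k\}$. Let $q_-$ and $q_+$ be the densities of $(V_{2j-2},V_{2j-1})$ and $(V_{2j-1},V_{2j})$ relative to the products of their marginals. Let $\pi_o$ be the law of $V_{2j-1}$ given $O_{2j-1}=o$ alone. Relative to the product $Q_j$ of its three marginals, the triple $(V_{2j-2},O_{2j-1},V_{2j})$ has density
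$$
p_j(v,o,v')=\int q_-(v,w)\,q_+(w,v')\,\pi_o(dw).
$$
For $\eta\in(0,1)$, set
$$
a_j(v,o)=\mathbf 1\{\pi_o(q_-(v,\cdot)>\eta)>2/3\},\qquad b_j(o,v')=\mathbf 1\{\pi_o(q_+(\cdot,v')>\eta)>2/3\}.
$$
Then $p_j\ge\eta^2a_jb_j/3$. Let $\alpha_j\in[0,1]$ be the value of $\eta^2a_jb_j/(3p_j)$ at the triple.

Lemma A.1(b) and Markov's inequality give $Q_j(a_jb_j=0)\le6e^{2\iota_0}/\log(1/\eta)$. Data processing and the Markov property give $\widetilde{\mathbb E}\log p_j\le2\iota_0$, and hence $\widetilde{\mathbb E}\log^+p_j\le2\iota_0+1$. For $K>1$, splitting according to whether $p_j>K$ yields
$$
\widetilde{\mathbb P}\Big(\alpha_j<\frac{\eta^2}{3K}\Big)\le\frac{2\iota_0+1}{\log K}+\frac{6Ke^{2\iota_0}}{\log(1/\eta)}.
$$
Choose $K$ large and then $\eta$ small. For any $\delta\in(0,1)$, we obtain $c_1=c_1(\delta,\iota_0)>0$ such that each event $E_j=\{\alpha_j<c_1\}$ has probability at most $\delta$.

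*Step 3: few of the events $E_j$ occur.* Fix $\rho\in(0,1)$, depending only on $\iota_0$, with $\rho^2\ge1-e^{-2\iota_0}$. Let $W_j$ consist of $V_{2j-2},V_{2j-1},V_{2j}$ and the errors $\varepsilon_t$ in block $2j-1$. Then $E_j$ is determined by $W_j$.

For indices $j_1<\dots<j_s$ of the same parity, the $W_{j_i}$ form a Gaussian Markov chain whose consecutive canonical correlations are at most $\rho$. By Hölder's inequality and (A.1),
$$
\big\|\mathbf 1_{E_{j_i}}\widetilde{\mathbb E}[h(W_{j_{i+1}})\mid W_{j_i}]\big\|_2\le\delta^\gamma\|h(W_{j_{i+1}})\|_2,\qquad\gamma=\frac12-\frac1{1+\rho^{-2}}>0.
$$
Iterating gives $\widetilde{\mathbb P}(E_{j_1}\cap\dots\cap E_{j_s})\le\delta^{\gamma s}$. If more than $k/3$ of the events occur, then at least $k/6$ of one parity do. Hence, for small enough $\delta=\delta(\iota_0)$,
$$
\widetilde{\mathbb P}\big(\#\{j:\alpha_j<c_1\}>k/3\big)\le2^k\delta^{\gamma k/6}\le e^{-k}. \tag{A.2}
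$$

*Step 4: exchanging two copies.* Given $(V,O)$, draw independent Bernoulli variables $\xi_j$ with means $\alpha_j$. Put
$$
L_j=(V_0,V_2,\dots,V_{2j-2},\ \xi_{1:j-1}),\qquad R_j=(V_{2j},V_{2j+2},\dots,V_{2k},\ \xi_{j+1:k}).
$$
On $\{\xi_j=1\}$, the triple of Step 2 has sub-probability density $\eta^2a_j(v,o)b_j(o,v')/3$, which factorizes for fixed $o$. By the Markov property, $(L_j,O_{0:2j-2})$ and $(R_j,O_{2j:2k})$ are generated independently from $V_{2j-2}$ and $V_{2j}$, respectively. So $L_j$ and $R_j$ are independent given $O$ and $\xi_j=1$.

Let $(V',\xi')$ be a conditionally independent copy of $(V,\xi)$ given $O$. Let $J$ be the first $j$ with $\xi_j=\xi'_j=1$. Given $O$ and $\xi_j=\xi'_j=1$, the variables $L_j,L'_j,R_j,R'_j$ are independent, $R_j$ and $R_j'$ have the same law, and the event $\{J=j\}$ is determined by $L_j,L'_j$. The laws of $(V_0,V_{2k},O)$ and $(V_0,V'_{2k},O)$ therefore agree on each event $\{J=j\}$. Consequently,
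$$
\beta(V_0;V_{2k}\mid O)\le\widetilde{\mathbb E}\prod_{j=1}^k(1-\alpha_j\alpha'_j).
$$
Each copy has the same joint law with $O$, so (A.2) applies to both. Outside an event of probability $2e^{-k}$, at least $k/3$ indices satisfy $\alpha_j\alpha_j'\ge c_1^2$. The last display is thus at most $(1-c_1^2)^{k/3}+2e^{-k}\le3e^{-ck}$, which proves (3.1). ∎

#### A.2.2 The lower bound

The first inequality in (3.2) is (2.4). For the second, let $X_{i,t}=\mathbf 1\{Y_{k(i),t}+e_{i,t}>0\}$ for $i=1,2,\dots$, where the $e_{i,t}$ are independent standard normal variables and $k(i)$ cycles through $1,\dots,r$. After rescaling, the first $d$ coordinates form a Bernoulli scheme. Let $\mathcal X_d$ be the $\sigma$-field they generate at times $a,\dots,b$. By the law of large numbers, $\bigvee_d\mathcal X_d$ determines $Y_{a:b}$.

Put $V_1=Y_{a:0}$, $V_2=Y_{1:m}$ and $V_3=Y_{m+1:b}$. Let $Q$ make these three vectors independent, keeping their marginals and the errors unchanged. Let $q$, $q_{12}$ and $q_{23}$ be the densities of $(V_1,V_2,V_3)$, $(V_1,V_2)$ and $(V_2,V_3)$ relative to $Q$. In dimension $d$,
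$$
\beta(X_{a:0};X_{m+1:b}\mid X_{1:m})=\tfrac12\,\mathbb E_Q\Big|\mathbb E_Q[q\mid\mathcal X_d]-\mathbb E_Q[q_{12}\mid\mathcal X_d]\,\mathbb E_Q[q_{23}\mid\mathcal X_d]\Big|.
$$
Martingale convergence and Fatou's lemma give
$$
\Delta(m)\ge\tfrac12\mathbb E_Q|q-q_{12}q_{23}|=\beta(V_1;V_3\mid V_2).
$$
The right side is the distance between the joint law of the residuals of $V_1$ and $V_3$ after regression on $V_2$, and the product of their marginals. These residuals have mutual information $I(V_1;V_3\mid V_2)$. Apply Lemma A.1(c), and let $a\to-\infty$ and $b\to\infty$ in (2.3). ∎

### A.3 Proof of Theorem 3.2

The counts will reveal short stretches of $\{Y_t\}$ up to sign. We then align these signs over larger and larger blocks. The hierarchy and the $\log\log$ factor are modeled on Dyson's ferromagnet (Dyson, 1971). Abbe et al. (2018) used multiscale alignment for independent measurements on grids.

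Here the correlations are weak and the local errors depend on the same Gaussian variables. The first lemma handles this. It uses the fact that a posterior draw has the prior as its marginal law, an identity associated in statistical physics with Nishimori (1981).

#### A.3.1 Aligning two blocks

**Lemma A.3.** *Let $U,V\in\mathbb R^D$ be jointly Gaussian with mean zero, common covariance matrix $S$, and cross-covariance $c\,\mathrm{Id}$, where $0<c\le1/32$. Suppose the eigenvalues of $S$ lie in $[1/2,3/2]$. Let $\Pi$ be an orthogonal projection of rank at least $D/2$ that commutes with $S$.*

*Let $O=(O_U,O_V)$ be obtained by passing $U$ and $V$ through independent random maps with countable range. Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given $O$. Then the event*
$$
\mathcal B=\Big\{\text{for some }s\in\{\pm1\},\ \ |\Pi(U-sU')|^2\le\tfrac D{700}\ \text{ and }\ |\Pi(V+sV')|^2\le\tfrac D{700}\Big\}
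$$
*has probability at most $9e^{-c^2D/40}$.*

*Proof.* Put $x=c^2D$. Let $Q$ be the law of $(U,V,O,U',V')$ when the cross-covariance is set to zero. Under $Q$, the pairs $(U,U')$ and $(V,V')$ are independent, and each of the four vectors is $\mathcal N(0,S)$. With $q$ as in Lemma A.1 and $\bar q=\mathbb E_Q[q(U,V)\mid O]$,
$$
\frac{d\mathbb P}{dQ}=\frac{q(U,V)\,q(U',V')}{\bar q}.
$$
The canonical correlations are at most $2c$, so $\mathbb E\,q(U,V)\le(1-4c^2)^{-D}\le e^{5x}$ by Lemma A.1(a). Hence
$$
\mathbb P(q(U,V)>e^{6x})\le e^{-x},\qquad\mathbb P(\bar q<e^{-x})=\mathbb E_Q[\bar q;\ \bar q<e^{-x}]\le e^{-x}.
$$

In a common eigenbasis of $S$ and $\Pi$, $\langle\Pi U,\Pi V\rangle$ is a sum of at least $D/2$ independent products $uv$. Here $u$ and $v$ have a common variance $\sigma\le3/2$ and covariance $c$. For $\lambda=2c/9$,
$$
\mathbb Ee^{-\lambda uv}=\big((1+\lambda c)^2-\lambda^2\sigma^2\big)^{-1/2}\le(1+c^2/3)^{-1/2}.
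$$
Therefore
$$
\mathbb P\big(\langle\Pi U,\Pi V\rangle<cD/4\big)\le e^{x/18}(1+c^2/3)^{-D/4}\le e^{-x/40}.
$$
The same bounds hold for $(U',V')$, which has the law of $(U,V)$. So outside an event of probability $3e^{-x}+2e^{-x/40}$, we have $d\mathbb P/dQ\le e^{13x}$ and, for either sign $s$,
$$
\frac{cD}2\le\langle\Pi U,\Pi V\rangle+\langle\Pi U',\Pi V'\rangle=\langle U,\Pi(V+sV')\rangle-s\langle\Pi(U-sU'),V'\rangle .
$$

One of the two terms on the right is then at least $cD/4$. Under $Q$, each term is the inner product of an $\mathcal N(0,S)$ vector with an independent vector. On $\mathcal B$, for the appropriate $s$, the latter vector has squared norm at most $D/700$. For each of the four choices of sign and term, the $Q$-probability is at most
$$
\exp\Big(-\frac{(cD/4)^2}{3D/700}\Big)\le e^{-14x}.
$$
Thus $\mathbb P(\mathcal B)\le3e^{-x}+2e^{-x/40}+4e^{13x}e^{-14x}\le9e^{-x/40}$. ∎

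#### A.3.2 Construction of the series

There are three integer parameters, chosen in this order: an absolute constant $M\ge8$, fixed in Section A.3.3; a large $n=4J+1$; and a large $\nu>n$.

For $k\ge0$, let
$$
c_k=(8M)^{-1}M^{-k/2}\sqrt{\log(k+2)}.
$$
Define $w(0)=1$, $w(\pm jM^k)=c_k$ for $1\le j<M$ and $k\ge0$, and $w(h)=0$ otherwise. Then $\sum_kc_k\le1/(4M)$, so $c_k\le1/32$ and $\sum_{h\ne0}w(h)\le1/2$. Thus $w$ is an autocovariance function whose spectral density $f_w$ takes values in $[1/2,3/2]$.

Put
$$
\kappa(h)=\frac1n\sum_{|j|\le J}\cos\frac{2\pi jh}n,\qquad\gamma_0(h)=\kappa(h)\Big(1-\frac{|h|}\nu\Big)_++\frac1\nu\mathbf 1_{\{h=0\}}.
$$
The first term of $\gamma_0$ is a product of nonnegative definite sequences. So $\gamma_0$ has a spectral density $f_0\ge1/\nu$, which is a trigonometric polynomial.

With $L=\nu+n$, let $\{Y_t\}$ have spectral density $f_0(\lambda)f_w(L\lambda)$. Equivalently,
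$$
\Sigma_Y(h)=\sum_vw(v)\gamma_0(h-vL).
$$
Assumption F holds, and summing the tail of $(c_k)$ gives (3.3). Let $Z_t$ be $Y_t+\nu^{-1}e_t$ scaled to unit variance, with independent standard normal $e_t$. Let $F$ be Poisson with mean $\nu$, and define $X_t$ by (3.4).

For a *site* $v\in\mathbb Z$, put $Y^{(v)}=Y_{vL:vL+n-1}$ and $O_v=X_{vL:vL+n-1}$. Since $\gamma_0(h)=0$ for $|h|\ge\nu$,
$$
\operatorname{Cov}(Y^{(v)},Y^{(v')})=w(v-v')\,\Gamma,\qquad\Gamma=[\gamma_0(i-i')]_{i,i'=1}^n .
$$
So $A_v=\Gamma^{-1/2}Y^{(v)}$ consists of $n$ independent series with autocovariance $w$. Each $O_v$ is a function of $A_v$ and of independent errors at that site.

As $\nu\to\infty$, $\Gamma$ tends to $\Pi_0=[\kappa(i-i')]$. This is the orthogonal projection, of rank $2J+1>n/2$, onto trigonometric polynomials of degree at most $J$ sampled at $n$ equally spaced points. Put $B_v=\Pi_0A_v$.

**Lemma A.4.** *Let $\delta_1>0$. For all large $n$, and then all large $\nu$, there is a function $g$ with values in $\mathbb R^n$ and $|g|^2\le n$ for which the following holds. Let $s_v\in\{\pm1\}$ minimize $|s\,g(O_v)-B_v|$, and put $d_v=|s_vg(O_v)-B_v|^2/n$. Then $\mathbb Ed_v^2\le\delta_1$ and*
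$$
\mathbb P\big(s_v\operatorname{sgn}g_1(O_v)=\operatorname{sgn}Y_{vL}=\operatorname{sgn}Y_{vL+n}\big)\ge1-\delta_1 .
$$

*Proof.* We first use the standard argument for real phase retrieval (Balan et al., 2006). Suppose $y$ and $y'$ lie in the range of $\Pi_0$ and have the same coordinatewise absolute values. One of $y-y'$ and $y+y'$ vanishes at $2J+1$ or more of the $4J+1$ points, and so vanishes identically. Taking absolute values is therefore injective on this range modulo sign. It is also continuous and preserves the norm, so its inverse is continuous.

Fix $n$ and let $\nu\to\infty$. The law $\mathcal N(0,\mathrm{Id})$ of $A_v$ does not change, and $Y^{(v)}-B_v\to0$ in probability. The difference between $F(X_t)$ and $2\Phi(|Z_t|)-1$ is at most the largest Poisson probability, which tends to zero. So $O_v$ gives a consistent estimate of the absolute values of the coordinates of $B_v$.

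Take a vector in the range of $\Pi_0$ whose absolute values are closest to this estimate. Let $g(O_v)$ be its radial projection onto the ball of radius $\sqrt n$. Then
$$
s_vg(O_v)-B_v\min(1,\sqrt n/|B_v|)\to0\quad\text{in probability.}
$$
Since $d_v\le2+2|B_v|^2/n$, we obtain $\mathbb Ed_v^2\to\mathbb E(|B_v|/\sqrt n-1)_+^4$. This limit tends to zero as $n\to\infty$, because $|B_v|^2$ is chi-squared with $(n+1)/2$ degrees of freedom.

Finally, the first coordinate of $B_v$ is nondegenerate, and
$$
\mathbb E(Y_{vL+n}-Y_{vL})^2=2(\gamma_0(0)-\gamma_0(n))\to0
$$
as $\nu\to\infty$. This gives the statement about signs. ∎

#### A.3.3 Aligning all scales

A *level-$k$ block* is an interval $H=[iM^k,(i+1)M^k)$ of sites. We use auxiliary independent standard normal variables, each attached to a block. For each block $H$, we construct:

- signs $\tau^H_v$ for $v\in H$, which are functions of the counts and auxiliary variables within $H$;
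- a sign $s^H$ and a number $u^H\ge0$, which may also depend on $(A_v)_{v\in H}$.

They will satisfy, for all values of their arguments,
$$
\frac1{|H|}\sum_{v\in H}\Big(2d_v+8\cdot\mathbf 1\{s^H\tau_v^H\ne s_v\}\Big)\le u^H. \tag{A.3}
$$
Since $|g|^2\le n$, (A.3) implies
$$
\sum_{v\in H}|s^H\tau_v^Hg(O_v)-B_v|^2\le n|H|\,u^H. \tag{A.4}
$$
All blocks of a level are treated in the same way. By stationarity, $u^H$ has a law depending only on $k$. We write $u_k$ for a variable with this law, $\mu_k$ for its mean and $\sigma_k^2$ for its variance.

At level $0$, take $\tau_v^H=1$, $s^H=s_v$ and $u^H=2d_v$. Now let $H$ have level $k+1$, and label its sub-blocks $a=1,\dots,M$. Call $\{a,b\}$ a *pair* if $|a-b|\ge2$.

*Comparing the two blocks of a pair.* All lags between sites of $a$ and sites of $b$ lie strictly between $M^k$ and $M^{k+1}$. In this range, $w$ is nonzero only at multiples of $M^k$. Hence $U=(A_v)_{v\in a}$ and $V=(A_v)_{v\in b}$ have cross-covariance $c_k\mathrm{Id}$. Lemma A.3 applies with $D=nM^k$ and $\Pi=\mathrm{Id}\otimes\Pi_0$.

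Using a fresh auxiliary variable, draw $(U',V')$ from the law of $(U,V)$ given the counts $O_v$, $v\in a\cup b$. Evaluate $s^a,s^b,u^a,u^b$ with $(U',V')$ in place of $(U,V)$, keeping the counts and earlier auxiliary variables fixed. Call the results $\tilde s^a,\tilde s^b,\tilde u^a,\tilde u^b$. They have the same joint law as the originals. The sign $t_{ab}=\tilde s^a\tilde s^b$ depends only on counts and auxiliary variables. Say that the pair *fails* if $t_{ab}\ne s^as^b$.

Let $\theta=1/2800$. Suppose that the pair fails while $u^a,u^b,\tilde u^a,\tilde u^b\le\theta$. With $s=s^a\tilde s^a=-s^b\tilde s^b$, (A.4) and the triangle inequality give
$$
|\Pi(U-sU')|^2\le4\theta D,\qquad|\Pi(V+sV')|^2\le4\theta D .
$$
This is the event $\mathcal B$ of Lemma A.3. A pair therefore fails with probability at most
$$
\varphi_k:=4\,\mathbb P(u_k>\theta)+9\zeta_k,\qquad\zeta_k=e^{-c_k^2nM^k/40}=(k+2)^{-n/(2560M^2)}. \tag{A.5}
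$$

*Combining the comparisons.* Choose signs $z_1,\dots,z_M$ minimizing the number of pairs with $z_az_b\ne t_{ab}$, and put $\tau_v^H=z_a\tau_v^a$ for $v\in a$. Let $s^H$ be the majority value of $z_as^a$. Ties are broken by fixed rules. Call $a$ *misaligned* if $z_as^a\ne s^H$. On every other sub-block, $s^H\tau_v^H=s^a\tau_v^a$.

Let $W$ be the number of failed pairs, and let $h\le M/2$ be the number of misaligned sub-blocks. By minimality, at most $2W$ pairs have $z_az_b\ne s^as^b$. The number of such pairs is at least $h(M-h)-2h\ge hM/4$. Hence $h\le8W/M$, and (A.3) holds with
$$
u^H=\frac1M\sum_{a=1}^Mu^a+\frac{64W}{M^2}. \tag{A.6}
$$

We also need a bound for a specified sub-block $a$. It belongs to at least $M-3$ pairs. At least half of its pairs satisfy $z_az_b=t_{ab}$, since otherwise reversing $z_a$ would lower the minimum. If $a$ is misaligned, then for each such pair either $b$ is misaligned or the pair fails. The expected numbers of misaligned sub-blocks and of failed pairs containing $a$ are at most $4M\varphi_k$ and $M\varphi_k$. Markov's inequality gives
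$$
\mathbb P(a\text{ is misaligned})\le\frac{5M\varphi_k}{(M-3)/2}\le16\varphi_k. \tag{A.7}
$$

*The recursion.* Group the pairs by the value of $a+b$ modulo $M$. Within each of these $M$ groups, the pairs are disjoint. Apply Lemma A.2 to the vector formed by the $A_v$, the errors $e_t$ and the auxiliary variables. With the Cauchy–Schwarz inequality across groups, it gives
$$
\operatorname{Var}W\le\tfrac32M^3\varphi_k,\qquad\operatorname{Var}\sum_au^a\le3M\sigma_k^2 .
$$
By (A.6),
$$
\mu_{k+1}\le\mu_k+32\varphi_k,\qquad\sigma_{k+1}^2\le\frac{6\sigma_k^2+12288\,\varphi_k}M .
$$
If $\mu_k\le\theta/2$, Chebyshev's inequality and (A.5) give $\varphi_k\le16\sigma_k^2/\theta^2+9\zeta_k$. We now fix the absolute constant $M$ so large that these inequalities imply
$$
\sigma_{k+1}^2\le\sigma_k^2/2+\zeta_k .
$$

By Lemma A.4, $\mu_0\le2\sqrt{\delta_1}$ and $\sigma_0^2\le4\delta_1$. Put $\zeta=\sum_k\zeta_k$, which tends to zero as $n\to\infty$. Suppose that $\mu_j\le\theta/2$ for all $j\le k$. Then $\sum_{j\le k}\sigma_j^2\le8\delta_1+2\zeta$. Hence, for an absolute constant $C$,
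$$
\sum_{j\le k}\varphi_j\le C(\delta_1+\zeta),\qquad\mu_{k+1}\le2\sqrt{\delta_1}+32C(\delta_1+\zeta). \tag{A.8}
$$
For small $\delta_1$ and large $n$, the last bound is at most $\theta/2$. By induction, (A.8) holds for every $k$.

#### A.3.4 Completion of the proof

Take $H=[0,M^k)$, $v_*=M^k-1$ and $t=v_*L+n$. A site $v\in H$ satisfies $s^H\tau_v^H=s_v$ unless one of the smaller blocks containing it is misaligned. By (A.7) and (A.8), this exception has probability at most $16C(\delta_1+\zeta)$.

Together with Lemma A.4, this shows that
$$
\tau_0^H\,\tau_{v_*}^H\,\operatorname{sgn}g_1(O_0)\,\operatorname{sgn}g_1(O_{v_*})=\operatorname{sgn}(Y_0Y_t)
$$
with probability at least $1-2\delta_1-32C(\delta_1+\zeta)$. Choose $\delta_1$, then $n$, then $\nu$, so that this is at least $1-\delta$. None of these choices depends on $k$.

The left side depends only on $X_{0:t-1}$ and on independent auxiliary variables. Fixing suitable values of the latter gives a function $\psi_t$ satisfying (3.5). Since $k$ is arbitrary, the theorem follows. ∎

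### A.4 Proofs of Corollary 3.1 and Proposition 3.1

*Proof of Corollary 3.1.* For $\alpha<1/2$, (3.3) implies $\sum_h|h|^\alpha|\Sigma_Y(h)|<\infty$. Then (3.6), with $\delta=1/4$, gives a counterexample.

For $\alpha\ge1/2$, the sum $S=\sum_{h\ge1}h\|\Sigma_Y(h)\|_F^2$ is finite, where $\|\cdot\|_F$ is the Frobenius norm. It bounds the squared Frobenius norm of the cross-covariance of $Y_{a:0}$ and $Y_{1:b}$. The canonical correlations of these vectors therefore satisfy $\sum_i\rho_i^2\le S/\lambda_-^2$.

After each vector is standardized, the joint covariance matrix has smallest eigenvalue $1-\max_i\rho_i\ge\lambda_-/\lambda_+$. Hence
$$
2I(Y_{a:0};Y_{1:b})\le\sum_i\frac{\rho_i^2}{1-\rho_i^2}\le\frac{\lambda_+S}{\lambda_-^3}.
$$
So $\iota(0)<\infty$, and $\beta(Y_0;Y_t\mid X_{0:t})\le\beta^*(t-1)\to0$ by Theorem 3.1. ∎

*Proof of Proposition 3.1.* Let $\Sigma$ be the covariance matrix of $Y_{a:b}$. Its eigenvalues lie in $[\lambda_-,\lambda_+]$. Put $K=\Sigma^{-1}$. Given $X_{a:b}=x$, the density of $Y_{a:b}$ is proportional to $e^{-\mathcal H}$, where
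$$
\mathcal H(y)=\tfrac12\langle y,Ky\rangle+\sum_th_t(y_t),\qquad h_t(y_t)=-\log\mathbb P(X_t=x_t\mid Y_t=y_t).
$$
The probability here is a Gaussian convolution of the indicator of a convex set. So $h_t$ is smooth, it is convex by Prékopa's theorem, and its Hessian is at most $\Lambda^\top\Sigma_\varepsilon^{-1}\Lambda$.

Let $\chi$ multiply the time-$t$ coordinates by $\min(1,t_+/m)$. Summing along block diagonals gives $\|\chi\Sigma-\Sigma\chi\|\le\omega_m$. Hence $\|\chi K-K\chi\|\le\omega_m/\lambda_-^2$.

Fix two values of $y_{a:0}$, with difference $\delta_-$. For each value, run the Langevin diffusion $dy=-\nabla\mathcal H\,ds+\sqrt2\,dB$ in the coordinates $y_{1:b}$. Use the same starting point and the same Brownian motion. Write $\delta=(\delta_-,\delta_+)$ for the difference of the two configurations. By convexity of the $h_t$,
$$
\frac12\frac d{ds}|\delta_+|^2\le-\frac{|\delta_+|^2}{\lambda_+}+\frac{|\delta_+||\delta_-|}{\lambda_-},
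$$
$$
\frac12\frac d{ds}|\chi\delta|^2\le-\langle\chi\delta,\chi K\delta\rangle\le-\frac{|\chi\delta|^2}{\lambda_+}+\frac{\omega_m}{\lambda_-^2}|\chi\delta||\delta| .
$$
The first inequality gives $|\delta|\le2(\lambda_+/\lambda_-)|\delta_-|$ at all times. The second then gives $|\chi\delta|\le\ell\,|\delta_-|$, where $\ell=2\lambda_+^2\lambda_-^{-3}\omega_m$.

By strong convexity, each diffusion converges in Wasserstein distance to the corresponding conditional law. Since $\chi$ is the identity after time $m$, the map
$$
y\mapsto\mathbb E[\varphi(Y_{m+1:b})\mid Y_{a:0}=y,\ X_{a:b}=x]
$$
is $\ell$-Lipschitz. Finally, $\nabla^2\mathcal H\succeq\lambda_+^{-1}\mathrm{Id}$. The inequality of Brascamp and Lieb (1976) therefore bounds the variance of an $\ell$-Lipschitz function under the density proportional to $e^{-\mathcal H}$ by $\lambda_+\ell^2$. ∎

### A.5 Proof of Proposition 4.1

We may assume $\iota(0)<\infty$. By (2.4), it suffices to compare $\widehat P$ with $\mathbb P(X_{m+1:b}\in\cdot\mid X_{1:m})$. We use the standard telescoping of unnormalized particle measures (Del Moral, 2004), summed over data records. Inside such sums, $\mathbb E$ refers to the particles.

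Let $\hat\mu_t$ be the empirical law of the paths at time $t$, and let $\mu_t$ be the law from which they are independently drawn. Let $\hat L_t$ be the product of the average weights up to time $t$. Induction on $t$ gives, for $h\ge0$,
$$
\sum_{x_{1:t}}\mathbb E[\hat L_t\,\hat\mu_t(h)]=\sum_{x_{1:t}}\mathbb E[\hat L_t\,\mu_t(h)]=\mathbb E\,h(Z_{1:t}). \tag{A.9}
$$
Define
$$
R_t(x_{1:b})=\hat L_t\int\mathbb P(X_{t+1:b}=x_{t+1:b}\mid Z_{1:t}=z)\,\hat\mu_t(dz).
$$
Then $R_0$ is the true probability of $x_{1:b}$. Also, $R_{t-1}$ is given by the formula for $R_t$ with $\mu_t$ in place of $\hat\mu_t$.

Let $\pi_t$ be the law of $Y_{t+1:b}$, and let $q_t(z,\cdot)$ be its conditional density given $Z_{1:t}=z$, relative to $\pi_t$. The future counts depend on $Z_{1:t}$ only through $Y_{t+1:b}$. Therefore
$$
\sum_{x_{1:b}}\mathbb E|R_t-R_{t-1}|\le\sum_{x_{1:t}}\mathbb E\Big[\hat L_t\int\big|(\hat\mu_t-\mu_t)(q_t(\cdot,u))\big|\,\pi_t(du)\Big]\le\Big(\frac1N\,\mathbb E\int q_t(Z_{1:t},u)^2\,\pi_t(du)\Big)^{1/2}.
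$$
The second step uses the variance of an i.i.d. average, the Cauchy–Schwarz inequality and (A.9). Since $I(Z_{1:t};Y_{t+1:b})\le\iota(0)$, Lemma A.1(a) bounds the right side by $e^{\iota(0)}/\sqrt N$.

Summing over $t$ gives $\sum_{x_{1:b}}\mathbb E|R_m-R_0|\le me^{\iota(0)}/\sqrt N$. Summing out $x_{m+1:b}$ gives the same bound for $\sum_{x_{1:m}}\mathbb E|\hat L_m-L_m|$, where $L_m=\mathbb P(X_{1:m}=x_{1:m})$. As $R_m=\hat L_m\widehat P$, the triangle inequality yields
$$
\sum_{x_{1:b}}\mathbb E|L_m\widehat P-R_0|\le2me^{\iota(0)}/\sqrt N .
$$
The left side is twice the required expected total variation distance. ∎
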